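\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\df}{\overset{\Delta}{=}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A short solution of the asymptotic binary fingerprinting game\\ for parallel content channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary fingerprinting game of Joudeh and \v{S}kori\'{c} is revisited. In each segment $k$ colluders split into $L$ disjoint groups, and each group attacks one TV channel under the marking assumption. We give a short, self-contained proof that the maximin value is $(1+o(1))L^2/(k^2\,2\ln 2)$ for fixed $L$ and $k\to\infty$. The arcsine distribution secures this value against every coalition strategy of the game, with no regularity assumption. Interleaving with an even split concedes no more against any fixed bias distribution, and a vanishing perturbation of it concedes no more even if the bias distribution depends on $k$. The proof consists of one estimate for each player.
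\end{abstract}

\section{Introduction}

\subsection{Collusion resistant fingerprinting}

A content distributor can trace leaks by hiding a different codeword in each user's copy. A coalition of $k$ users may respond by mixing their copies. The bias-based codes of Tardos \cite{Tardos} resist such attacks: in every segment the tracer draws a secret bias $w$ from a distribution $f_W$, and the users receive independent Bernoulli($w$) symbols. The best rate of such codes is the value of a maximin game whose payoff is a mutual information \cite{AT,HM09}.

For a single TV channel and a binary alphabet this value behaves like $1/(k^2\,2\ln2)$. The lower bound was stated by Amiri and Tardos \cite{AT}. Huang and Moulin \cite{HM12} derived the asymptotics under a regularity assumption on the attack. They identified the optimal strategies as the arcsine distribution and the Interleaving attack, which copies the symbol of a random colluder. Larger alphabets were treated in \cite{BS}, and an asymptotically capacity-achieving simple decoder was given in \cite{OSD}.

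Joudeh and \v{S}kori\'{c} \cite{JS} let the coalition spread over $L$ parallel TV channels. Their main theorem gives the asymptotic value $L^2/(k^2\,2\ln2)$, reached by the arcsine distribution, Interleaving, and an even split of the coalition. Their proof, the only one we know for $L>1$, has eighteen lemmas and imports four results from \cite{HM12}, among them an expansion of the payoff for large coalitions. The expansion says nothing about thinly populated TV channels, so bounded, sublinear and linear group sizes have to be treated separately. As the authors point out, they also pass to the limit before solving the game.

\subsection{Contributions and outline}

We reprove the main theorem of \cite{JS} in its original setting: a binary alphabet, the marking assumption, a fixed number $L$ of TV channels, and one TV channel per colluder per segment. Only calculus and the basic rules of mutual information are used.

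\begin{itemize}[leftmargin=5mm,itemsep=0mm]
\item
For the tracer, we bound the information leaked by a group of $c$ colluders from below by an \emph{affine} function of $c$. The bound holds for every $c\le k$ and every attack. The group sizes add up to $k$, so the allocation disappears when we sum over the TV channels. This replaces the expansion, the regularity assumption, the three ranges of group sizes and the optimisation over allocations.
\item
For the coalition, we use the attack that multiplies the log-odds of Interleaving by a constant $a\ge1$. The case $a=1$ handles every fixed bias distribution. For $a>1$ the same calculation is uniform in the bias. We thereby obtain the limit of the actual maximin values, without exchanging a limit and an optimisation.
\end{itemize}

The closest precursor of our lower bound is \cite[Theorem 4.3]{HM09}. There, in the spirit of \cite{Tardos}, the output is correlated with the centred tally, and the resulting derivative is integrated using the marking assumption. That argument relies on Pinsker's inequality and loses a factor $4/\pi^2$. We use instead the Donsker--Varadhan inequality \cite{DV}, a standard way to pass from correlation to mutual information (see e.g.\ \cite{XR}). Our test function is a Tardos-type score adapted to the attack, as are the scores in \cite{OSD}, and the change of variables in \eqref{subst} is the one behind the solution of the limiting game in \cite{HM12}. The case $a=1$ of Lemma~\ref{lem:coalition} is known \cite{ABD,HM09}; it comes out of our calculation at no extra cost.

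Section~\ref{sec:model} recalls the game and bounds its payoff by single channel quantities. Section~\ref{sec:theorem} contains the two estimates and the theorem. Section~\ref{sec:discussion} explains why Interleaving has to be perturbed when the bias may depend on $k$.

\subsection{Notation}
A hat denotes an $L$-tuple with one entry per TV channel, e.g.\ $\hat C=(C^1,\dots,C^L)$. Mutual information $I$ and Kullback--Leibler divergence $D$ are measured in nats. We write
\begin{equation}
v(x)\df x(1-x),\qquad \lambda(x)\df\ln\frac{x}{1-x},\qquad
d(x\|w)\df x\ln\frac xw+(1-x)\ln\frac{1-x}{1-w},
\end{equation}
with $0\ln0=0$. The arcsine density is $f_W^*(w)\df 1/(\pi\sqrt{v(w)})$. The symbol $o(1)$ refers to $k\to\infty$ with $L$ fixed.

\section{Channel Model}
\label{sec:model}

\subsection{Channel law}
The model of \cite{JS} is memoryless, so we describe one segment. The tracer chooses a probability distribution $f_W$ on $(0,1)$, not necessarily with a density, and draws from it independent biases $W^1,\dots,W^L$. The coalition chooses two things.
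\begin{itemize}[leftmargin=5mm,itemsep=0mm]
\item The \emph{allocation} $p_{\hat C}$ is a permutation-invariant law for the group sizes $\hat C$. These are positive integers with sum $k$, and are independent of $\hat W$.
\item The \emph{attack} $\{\pi\}$ consists of numbers $\pi_{z,c}\in[0,1]$ for $0\le z\le c$. The marking assumption requires $\pi_{0,c}=0$ and $\pi_{c,c}=1$.
\end{itemize}
The group on TV channel $l$ receives $Z^l$ ones and outputs a bit $Y^l$. Given $(\hat C,\hat W)$, the pairs $(Z^l,Y^l)$ are independent. If $C^l=c$ and $W^l=w$, then $(Z^l,Y^l)$ is distributed as $(Z,Y)$, where
\begin{equation}
\label{law}
\mathbb P(Z=z)=\binom cz w^z(1-w)^{c-z},\qquad \mathbb P(Y=1|Z=z)=\pi_{z,c}.
\end{equation}
By \emph{the attack $g$} we mean $\pi_{z,c}=g(z/c)$. Interleaving is $g^*(x)\df x$. The \emph{even split} $p^*_{\hat C}$ is uniform on the tuples with sum $k$ and entries in $\{\lfloor k/L\rfloor,\lceil k/L\rceil\}$. When $L$ divides $k$ it is the point mass at $(k/L,\dots,k/L)$ used in \cite{JS}.

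\subsection{Payoff functional}
The tracer maximises, and the coalition minimises, the number of bits leaked per colluder:
\begin{equation}
\label{payoff}
J_{k,L}[f_W,\{\pi\},p_{\hat C}]\df\frac{I(\hat Y;\hat Z,\hat C|\hat W)}{k\ln2}.
\end{equation}
Under the single channel law \eqref{law} we put
\begin{equation}
I_c(w)\df I(Y;Z),\qquad \Delta_c(w)\df\E\, d\big(g(Z/c)\,\|\,g(w)\big).
\end{equation}
The second quantity is defined for attacks $g$ that map $(0,1)$ into itself.

\begin{lemma}
\label{lem:reduce}
We have
\begin{equation}
\sum_{l=1}^L\E\, I_{C^l}(W^l)\;\le\; I(\hat Y;\hat Z,\hat C|\hat W)\;\le\;\sum_{l=1}^L\E\,\Delta_{C^l}(W^l),
\end{equation}
where the left inequality holds for every attack, and the right one whenever $\Delta_c$ is defined.
\end{lemma}
\begin{proof}
By the chain rule the middle term is at least $I(\hat Y;\hat Z|\hat C,\hat W)$, which equals the left sum by conditional independence. For the right inequality, condition on $\hat W=\hat w$ and let $Q$ be the product of the Bernoulli($g(w^l)$) laws. Then
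\[
I(\hat Y;\hat Z,\hat C|\hat W=\hat w)=\E\, D(p_{\hat Y|\hat Z,\hat C}\|Q)-D(p_{\hat Y|\hat W=\hat w}\|Q)\le\sum_{l=1}^L\E\,\Delta_{C^l}(w^l),
\]
because divergence is nonnegative and additive over product laws.
\end{proof}

\section{Asymptotic Theorem}
\label{sec:theorem}

We start with the tracer's estimate.

\begin{lemma}
\label{lem:tracer}
Let $0<\varepsilon<\frac12$, $\beta_\varepsilon\df\int_\varepsilon^{1-\varepsilon}f_W^*(u)\,du$ and $\tau\df 2L/(\varepsilon\sqrt k)$. For every attack and every $1\le c\le k$,
\begin{equation}
\label{affine}
\int_0^1 I_c(w)f_W^*(w)\,dw\;\ge\;\frac Lk\,\beta_\varepsilon-\frac{cL^2}{2k^2}\,e^{\tau}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu=\mu(w)\df\mathbb P(Y=1)$ under \eqref{law}. This is a polynomial in $w$, and differentiating it term by term gives
\begin{equation}
\label{cov}
v(w)\mu'(w)=\E[Y(Z-cw)]=\E[(Y-\mu)(Z-cw)].
\end{equation}
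For $|\xi|\le1$ and real $s$ we have $e^{s\xi}\le1+s\xi+\frac12s^2\xi^2e^{|s|}$. Since $Z-cw$ is a sum of $c$ independent centred Bernoulli variables, it follows that
\begin{equation}
\label{mgf}
\ln\E\, e^{s(Z-cw)}\le\tfrac c2\,s^2e^{|s|}v(w).
\end{equation}
The Donsker--Varadhan inequality $D(P\|Q)\ge\E_PT-\ln\E_Qe^T$ is Jensen's inequality applied to $\E_P\ln(e^TQ/P)$. Given $t\ge0$, use it with $P=p_{Z|Y=y}$, $Q=p_Z$ and $T=t(y-\mu)(Z-cw)$, and average over $y$. By \eqref{cov}, \eqref{mgf} and $\E(Y-\mu)^2=v(\mu)$, the result is
\begin{equation}
\label{dv}
I_c(w)\ge t\,v(w)\mu'(w)-\tfrac c2\,t^2e^t\,v(w)v(\mu).
\end{equation}

On the set $A\df\{w:\varepsilon\le\mu(w)\le1-\varepsilon\}$ we choose
\[
t=\frac{L}{k\sqrt{v(w)v(\mu)}}.
\]
The marking assumption gives $\mu\le\mathbb P(Z\ge1)\le kw$, and likewise $1-\mu\le k(1-w)$. On $A$ we therefore have $v(w)\ge\varepsilon/(2k)$ and $v(\mu)\ge\varepsilon/2$, so $t\le\tau$. Multiplying \eqref{dv} by $f_W^*(w)$ yields
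\begin{equation}
\label{pointwise}
I_c(w)f_W^*(w)\ge\frac Lk\,f_W^*(\mu(w))\,\mu'(w)-\frac{cL^2}{2k^2}\,e^\tau f_W^*(w),\qquad w\in A.
\end{equation}
Let $F(u)$ be the integral of $f_W^*$ over $[0,u]\cap[\varepsilon,1-\varepsilon]$. The function $F\circ\mu$ is continuous and piecewise $C^1$, and the marking assumption gives $\mu(0)=0$ and $\mu(1)=1$. Hence, whether or not $\mu$ is monotone,
\begin{equation}
\label{subst}
\int_Af_W^*(\mu(w))\,\mu'(w)\,dw=F(\mu(1))-F(\mu(0))=\beta_\varepsilon.
\end{equation}
Now integrate \eqref{pointwise} over $A$, and use $\int_Af_W^*\le1$ and $I_c\ge0$ outside $A$.
\end{proof}

We turn to the coalition. For $a\ge1$ consider the attack
\begin{equation}
g_a(x)\df\frac{x^a}{x^a+(1-x)^a},\qquad\text{so that}\qquad\lambda(g_a(x))=a\lambda(x).
\end{equation}
It obeys the marking assumption, and $g_1=g^*$. Its derivative is
\begin{equation}
g_a'(x)=a\,\frac{v(g_a(x))}{v(x)}=\frac{a\,v(x)^{a-1}}{(x^a+(1-x)^a)^2}.
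\end{equation}
The first expression shows that $0\le g_a'\le a$, because $g_a(x)$ is at least as far from $\frac12$ as $x$ is. The second shows that $g_a'$ is continuous on $[0,1]$, and that it vanishes at both endpoints if $a>1$.

\begin{lemma}
\label{lem:coalition}
For the attack $g_a$ the following hold.
\begin{enumerate}[(i),itemsep=0mm]
\item If $a\ge1$, then for every $w\in(0,1)$ we have $c\Delta_c(w)\le a^2$ and $\limsup_{c\to\infty}c\Delta_c(w)\le a^2/2$.
\item If $a>1$, then $\limsup_{c\to\infty}\sup_{w}c\Delta_c(w)\le a^2/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x\in[0,1]$, and let $M\le a$ be the maximum of $g_a'$ between $w$ and $x$. Since $\partial_xd(x\|w)=\lambda(x)-\lambda(w)$,
\begin{equation}
\label{compare}
d(g_a(x)\|g_a(w))=a\int_w^xg_a'(u)\big(\lambda(u)-\lambda(w)\big)\,du\;\le\; aM\,d(x\|w)\;\le\; aM\,\frac{(x-w)^2}{v(w)},
\end{equation}
where the last step uses $\ln u\le u-1$. As $\E(Z/c-w)^2=v(w)/c$, this proves $c\Delta_c(w)\le a^2$.

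To gain the factor $\frac12$, fix $\varepsilon\in(0,1)$. We claim that for some $\eta>0$,
\begin{equation}
\label{local}
d(g_a(x)\|g_a(w))\le\frac{a^2}{2(1-\varepsilon)}\,\frac{(x-w)^2}{v(w)}\qquad\text{whenever }|x-w|\le\eta,
\end{equation}
and that $\eta$ can be taken independent of $w$ if $a>1$.

The choice $\eta=\varepsilon v(w)$ always works. Indeed, $|v'|\le1$ gives $v\ge(1-\varepsilon)v(w)$ between $w$ and $x$, and we can bound $d(x\|w)$ in \eqref{compare} by Taylor's theorem, using $\partial_x^2d(x\|w)=1/v(x)$. If $a>1$, pick $\delta\in(0,\frac14)$ such that $g_a'\le\frac12$ within distance $2\delta$ of the endpoints, and take $\eta=\varepsilon v(\delta)\le\delta$. For $w\in[\delta,1-\delta]$ we have $\eta\le\varepsilon v(w)$, which is the case just treated. For all other $w$ we have $M\le\frac12$, so \eqref{local} follows directly from \eqref{compare}. This proves the claim.

Using \eqref{local} for $|x-w|\le\eta$ and \eqref{compare} otherwise, we get for all $x\in[0,1]$
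\[
d(g_a(x)\|g_a(w))\le\frac{a^2}{v(w)}\left[\frac{(x-w)^2}{2(1-\varepsilon)}+\frac{(x-w)^4}{\eta^2}\right].
\]
The binomial fourth moment is $\E(Z/c-w)^4=v(w)\,[1+3(c-2)v(w)]/c^3\le v(w)/c^2$. Therefore
\[
c\Delta_c(w)\le\frac{a^2}{2(1-\varepsilon)}+\frac{a^2}{c\,\eta^2}.
\]
Letting $c\to\infty$ and then $\varepsilon\to0$ proves both parts.
\end{proof}

The theorem now follows by summing over the TV channels. Equation \eqref{value} together with parts (a) and (b) is Theorem~1 of \cite{JS}.\footnote{In \cite{JS} the attacks are assumed to have the form $\pi_{z,c}=h_c(z/c)$ for a convergent sequence of twice differentiable functions $h_c$. The theorem holds with or without this assumption. Our lower bound covers all attacks, and $g_a$ can be smoothed near $0$ and $1$ without changing its values at the points $z/c$.} Part (c) adds uniformity in the bias distribution.

\begin{theorem}
\label{th:main}
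Fix $L\ge1$ and let $V_k\df L^2/(k^2\,2\ln2)$. As $k\to\infty$, the payoff \eqref{payoff} satisfies
\begin{equation}
\label{value}
\sup_{f_W}\;\min_{\{\pi\},\,p_{\hat C}}J_{k,L}=(1+o(1))\,V_k.
\end{equation}
The strategies $(f_W^*,g^*,p^*_{\hat C})$ have payoff $(1+o(1))V_k$ and are asymptotically optimal:
\begin{enumerate}[(a),itemsep=0mm]
\item $\min_{\{\pi\},p_{\hat C}}J_{k,L}[f_W^*,\{\pi\},p_{\hat C}]\ge(1-o(1))V_k$;
\item $J_{k,L}[f_W,g^*,p^*_{\hat C}]\le(1+o(1))V_k$ for every fixed $f_W$;
\item $\sup_{f_W}J_{k,L}[f_W,g_{a_k},p^*_{\hat C}]\le(1+o(1))V_k$ for some sequence $a_k\to1$, along which $g_{a_k}\to g^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Insert \eqref{affine} into the left inequality of Lemma~\ref{lem:reduce}. Since $\hat C$ is independent of $\hat W$ and $\sum_lC^l=k$, every coalition strategy satisfies
\[
J_{k,L}\ge\frac1{k\ln2}\left(\frac{L^2}{k}\,\beta_\varepsilon-\frac{L^2}{2k}\,e^\tau\right)=(2\beta_\varepsilon-e^\tau)\,V_k.
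\]
Let $k\to\infty$, so that $\tau\to0$, and then $\varepsilon\to0$, so that $\beta_\varepsilon\to1$.

(b) Under the even split every group has size $(1+o(1))k/L$. The right inequality of Lemma~\ref{lem:reduce} thus gives, for the attack $g_a$,
\begin{equation}
\label{upper}
J_{k,L}\le(1+o(1))\,V_k\max_{c\in\{\lfloor k/L\rfloor,\lceil k/L\rceil\}}\E_{f_W}\big[2c\Delta_c(W)\big],
\end{equation}
where the $o(1)$ depends only on $k$ and $L$. For $a=1$ and fixed $f_W$, the expectation has upper limit at most $1$, by Lemma~\ref{lem:coalition}(i) and Fatou's lemma for uniformly bounded functions.

(c) For each fixed $a>1$, \eqref{upper} and Lemma~\ref{lem:coalition}(ii) give $\sup_{f_W}J_{k,L}\le(a^2+o(1))V_k$. Let $a_k$ decrease to $1$ sufficiently slowly.

Finally, (a) and (c) give \eqref{value}, while (a) and (b) give $J_{k,L}[f_W^*,g^*,p^*_{\hat C}]=(1+o(1))V_k$.
\end{proof}

\section{Discussion}
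\label{sec:discussion}

The TV channels are coupled only through the constraint $\sum_lC^l=k$, and a bound that is affine in the group size uses this constraint directly. We obtained such a bound by tuning the parameter $t$ in \eqref{dv} to the average group size $k/L$ instead of the actual size $c$. Up to the factors $\beta_\varepsilon$ and $e^\tau$, the right side of \eqref{affine} is the tangent to $c\mapsto1/(2c)$ at $c=k/L$. Parts (a) and (c) of Theorem~\ref{th:main} also show that the minimax value is $(1+o(1))V_k$, a point on which \cite{JS} makes no claim.

Part (c) would be false with $a_k=1$. Suppose that $c=k/L\ge2$ is an integer, the coalition plays $(g^*,p^*_{\hat C})$, and $f_W$ is the point mass at $1/c$. Then $I_c=\Delta_c$, so Lemma~\ref{lem:reduce} gives
\[
\frac{J_{k,L}}{V_k}=2c\Delta_c(1/c)=2\,\E[Z\ln Z]+2\,\E\Big[(c-Z)\ln\frac{c-Z}{c-1}\Big].
\]
The last expectation is nonnegative by Jensen's inequality, and $Z$ converges in law to a Poisson variable of mean $1$. The terms $Z=2,3,4$ alone show that the lower limit is at least $2e^{-1}(\ln2+\frac12\ln3+\frac16\ln4)>1.08$. This boundary effect is familiar from the approximation of the entropy function by Bernstein polynomials \cite{BrS}. The attacks $g_a$ with $a>1$ avoid it by being flat at the endpoints.

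Our results concern the payoff \eqref{payoff}. We have not addressed the conjectures of \cite{JS} on the alternative payoff and on the fingerprinting capacity of multiple TV channels.

\end{document}
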